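# A short proof of the optimality conditions for vector problems with quasiconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The problem $\min_C f(x)$, $g(x)\in -K$ is considered, with $f,g$ nonsmooth and $C,K$ closed convex cones. Ginchev proved a first-order necessary condition for weak efficiency, in terms of set valued Dini derivatives, when the constraint space is locally convex, the polar cone $K'$ is polyhedral, $g$ is quasiconvex at the solution with respect to the tangent cone, and the inactive constraints are radially continuous. We prove this theorem by following a single violated constraint along a ray. The argument uses no derivatives and gives a stronger conclusion. The same idea gives a short proof of his condition for radially continuous constraints in normed spaces, assuming only that $K'$ has a bounded weak\* compact base. An example shows that in the first theorem a compact base cannot replace polyhedrality, which answers a question of Ginchev. The sufficient condition for pseudoconvex data is included.

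**Keywords** Vector optimization · Quasiconvex constraints · Dini derivatives · Optimality conditions

**Mathematics Subject Classifications** 90C46 · 90C26 · 90C29 · 49J52

## 1 Introduction

Throughout, $X_0$ is a convex subset of a real linear space $X$, and $C\subset Y$, $K\subset Z$ are closed convex cones in real topological linear spaces. Given $f:X_0\to Y$ and $g:X_0\to Z$, we study the problem

$$\min\nolimits_C f(x),\qquad g(x)\in -K. \tag{1}$$

Ginchev [4] obtained first-order optimality conditions for (1) in terms of Dini derivatives with possibly infinite values, continuing the work [5] on locally Lipschitz data. We regard [4, Theorem 5.3] as the main result of that paper. For polyhedral $K'$ and quasiconvex constraints, it gives without any constraint qualification a necessary condition in which $f$ and $g$ are differentiated independently. Its companions are a necessary condition without quasiconvexity [4, Theorem 5.1] and a sufficient condition under pseudoconvexity [4, Theorem 6.1]. We know of no later proofs of these results.

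The proofs of necessity in [4] construct feasible points, so they have to control all the constraints together. For the main theorem this takes two sequences of difference quotients, separate arguments for active and inactive constraints, and a threshold for each constraint. For [4, Theorem 5.1] it takes two families of norm estimates and a finite covering of a base of $K'$. We argue from the objective instead. A direction of descent at a minimizer must produce infeasible points, and it is enough to follow one violated constraint. Theorem 4.1 proves the main theorem in this way with one sequence, one functional, and no cases or thresholds. Its original proof is already short, and the saving is larger in Theorem 4.2, where the estimates and the covering disappear. No result of [4] is used in our proofs.

Passing from violated constraints to an active one is a familiar device in semi-infinite programming (see [6] for that theory). Constraints violated along an improving sequence are also central to the enhanced Fritz John conditions of [1]. We claim only the application of this device to the theorems of [4]. Related conditions for stable functions, with finite derivative values, are given in [7].

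## 2 Concepts of optimality and generalized convexity

The definitions are those of [4]. Fix a feasible point $x^0$, that is, $x^0\in X_0$ and $g(x^0)\in-K$. Let $X_0(x^0)$ be the set of directions $u$ such that $x^0+tu\in X_0$ for some $t>0$. For such $u$ and a function $\phi$ on $X_0$ write

$$\Delta\phi(t)=\phi(x^0+tu)-\phi(x^0).$$

The parameter $t$ always ranges over the interval $\{t>0\mid x^0+tu\in X_0\}$. The function $\phi$ is *radially continuous* at $x^0$ if $\Delta\phi(t)\to0$ as $t\to0^+$ for every $u\in X_0(x^0)$.

**Definition 2.1** The point $x^0$ is a *radial w-minimizer* of (1) if, for each $u\in X_0(x^0)$, we have $\Delta f(t)\notin-\operatorname{int}C$ for all sufficiently small $t$ with $x^0+tu$ feasible. It is a *global w-minimizer* if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all feasible $x$. A global w-minimizer is *strict* if $f(x)-f(x^0)\notin-C$ for all feasible $x\ne x^0$.

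Let $K'=\{\eta\in Z^*\mid\langle\eta,z\rangle\ge0\text{ for all }z\in K\}$. When $Z$ is locally convex, the separation theorem gives

$$x\text{ is feasible}\iff\langle\eta,g(x)\rangle\le0\ \text{ for all }\eta\in K'. \tag{2}$$

Call $\eta\in K'$ *active* if $\langle\eta,g(x^0)\rangle=0$. Otherwise $\langle\eta,g(x^0)\rangle<0$, and $\eta$ is *inactive*. Put

$$L=\{z\in Z\mid\langle\eta,z\rangle\ge0\text{ for all active }\eta\}.$$

This is the tangent cone denoted $K[-g(x^0)]$ in [4], and it contains $K$. As in [4], a *polyhedral* $K'$ is one generated by finitely many extreme directions. Remark 4.1 deals with cones containing a line.

**Definition 2.2** Let $W$ be a closed convex cone in a topological linear space $T$. A function $\phi:X_0\to T$ is *$W$-quasiconvex at $x^0$* if, for every $u\in X_0(x^0)$, the inclusion $\Delta\phi(t)\in-W$ implies $\Delta\phi(s)\in-W$ for $0<s<t$. It is *$W$-quasiconvex* if all the sets $\phi^{-1}(a-W)$, $a\in T$, are convex.

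## 3 Infinite elements and Dini derivatives

Following [2, 4], adjoin to $T$ a point $v_\infty$ for each $v\neq0$, identifying the points that come from positive multiples of the same vector. For a cone $V$ put $V_\infty=\{v_\infty\mid v\in V\setminus\{0\}\}$. In $\overline T=T\cup T_\infty$ the points of $T$ keep their neighbourhood bases. A base at $v_\infty$ consists of the sets $(a+V)\cup V_\infty$, where $a\in T$ and $V$ is an open convex cone containing $v$.

The *Dini derivative* $\phi^{[1]}_-(x^0,u)$ is the set of limits in $\overline T$ of $\Delta\phi(t_k)/t_k$ along sequences $t_k\to0^+$. The *joint derivative* $(f,g)^{[1]}_-(x^0,u)\subset\overline Y\times\overline Z$ is defined likewise, with the same sequence in both components.

Let $N(W)$ be the interior in $\overline T$ of $(-W)\cup(-W)_\infty$, written $-\overline{\operatorname{int}}\,\overline W$ in [4]. This set is open, and its finite points are those of $-\operatorname{int}W$. Difference quotients are finite, so

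$$\phi^{[1]}_-(x^0,u)\cap N(W)\ne\emptyset\ \Longrightarrow\ \Delta\phi(t)\in-\operatorname{int}W\text{ for arbitrarily small }t. \tag{3}$$

The main theorem needs nothing else about $\overline T$. The optimality condition of [4] reads

$$\big(f^{[1]}_-(x^0,u)\times g^{[1]}_-(x^0,u)\big)\cap\big(N(C)\times N(L)\big)=\emptyset. \tag{4}$$

## 4 Necessary conditions

The last assertion of the following theorem is [4, Theorem 5.3], under the same hypotheses.

**Theorem 4.1** *Let $Z$ be locally convex, $K'$ polyhedral, and $x^0$ a radial w-minimizer of (1). Assume that $g$ is $L$-quasiconvex at $x^0$, and that $\langle\eta,g\rangle$ is radially continuous at $x^0$ for each inactive extreme direction $\eta$ of $K'$. Then for each $u\in X_0(x^0)$ at least one of the following holds:*

(a) *$\Delta f(t)\notin-\operatorname{int}C$ for all sufficiently small $t$;*

(b) *$\Delta g(t)\notin-L$ for all $t$.*

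*In particular, condition (4) is satisfied.*

*Proof* If (a) fails, minimality makes $x^0+tu$ infeasible for arbitrarily small $t$. Since finitely many extreme directions generate $K'$, by (2) one of them, say $\eta$, satisfies

$$\langle\eta,g(x^0+t_ku)\rangle>0\quad\text{along a sequence }t_k\to0^+.$$

By the continuity hypothesis this $\eta$ cannot be inactive. Hence $\langle\eta,\Delta g(t_k)\rangle>0$ with $\eta$ active, so $\Delta g(t_k)\notin-L$. Every $t$ exceeds some $t_k$, and quasiconvexity gives (b). By (3), each of (a) and (b) implies (4). □

**Remark 4.1** If "polyhedral" is allowed to include cones $K'$ containing a line $\mathbb R\eta$, $\eta\ne0$, condition (4) still holds. Both $\eta$ and $-\eta$ are then active, so $L\subset\ker\eta$ has empty interior, and (3) applies.

**Remark 4.2** In [4, Theorem 5.2], condition (4) is derived at a radial w-minimizer from two other hypotheses. The function $g$ is $K$-quasiconvex, and whenever $g(x^0+tu)\in-\operatorname{int}L$ for some $t$, some point $x^0+\bar tu$ with $\bar t>0$ is feasible. The same opening step proves this result. If (a) fails, infeasible points occur for arbitrarily small $t$. The feasible set is convex, so no $x^0+tu$ is feasible, and therefore no $g(x^0+tu)$ lies in $-\operatorname{int}L$. As $g(x^0)\in-L$, no $\Delta g(t)$ lies there either, and (3) gives (4).

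Ginchev asks, before [4, Theorem 5.3], whether polyhedrality can be weakened to the existence of a compact base of $K'$. It cannot, even in $\mathbb R^3$ with continuous data.

**Example 4.1** Take $X=Y=\mathbb R$, $X_0=C=\mathbb R_+$, $x^0=0$, $Z=\mathbb R^3$ and

$$K=\{(a,b,c)\mid a,c\ge0,\ b^2\le ac\}.$$

Then $K'=\{(\alpha,\beta,\gamma)\mid\alpha,\gamma\ge0,\ \beta^2\le4\alpha\gamma\}$, and its section by $\alpha+\gamma=1$ is a compact base. Put $\sigma(x)=\sin(1/x)$ for $x>0$ and $\sigma(0)=0$, and define the continuous functions

$$f(x)=x\big(1-4\sigma(x)^2\big),\qquad g(x)=-\big(1,\ 2\sqrt x\,\sigma(x),\ x\big).$$

A point $x$ is feasible exactly when $f(x)\ge0$, so $x^0$ is a global w-minimizer. The active functionals form the ray $\mathbb R_+(0,0,1)$, whence $L=\{(a,b,c)\mid c\ge0\}$. The third coordinate of $g$ is linear, so $g$ is $L$-quasiconvex. Let $u=1$. Then $\Delta f(t)/t=-3$ at $t=1/(k\pi+\pi/2)$, while $\Delta g(t)/t=(0,0,-1)\in-\operatorname{int}L$ at $t=1/(k\pi)$. Thus (4) fails.

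For cones with a compact base, the method still gives a condition on the joint derivative, and quasiconvexity is not needed. We first replace infinite limits by finite ones.

**Lemma 4.1** *Let $Z$ be normed and let $q^k\in Z$ converge in $\overline Z$ to $z\in N(L)$. Then there are $r_k>0$ such that $r_kq^k$ converges in norm to a point $w\in-\operatorname{int}L$.*

*Proof* If $z$ is finite, take $r_k=1$. Let $z=w_\infty$. Since $z\in N(L)$, some open cone $V\ni w$ has $V_\infty\subset(-L)_\infty$. Hence $V\subset-L$ and $w\in-\operatorname{int}L$. The positive multiples of any open ball centred at $w$ form an open convex cone, which contains $q^k$ for large $k$. Therefore $\inf_{r>0}\|rq^k-w\|\to0$, and it suffices to choose $r_k$ attaining this infimum within $1/k$. □

The next theorem contains [4, Theorem 5.1], where the base is assumed norm compact.

**Theorem 4.2** *Let $Z$ be normed and let $K'$ have a bounded weak\* compact base $\Gamma$. If $x^0$ is a radial w-minimizer of (1) and $g$ is radially continuous at $x^0$, then for each $u\in X_0(x^0)$*

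$$(f,g)^{[1]}_-(x^0,u)\cap\big(N(C)\times N(L)\big)=\emptyset.$$

*Proof* Suppose that a point of this intersection is attained along $t_k\to0^+$. For large $k$ we have $\Delta f(t_k)\in-\operatorname{int}C$, so $x^k=x^0+t_ku$ is infeasible. By (2) choose $\eta^k\in\Gamma$ with $\langle\eta^k,g(x^k)\rangle>0$, and let $\eta\in\Gamma$ be a weak\* cluster point of $(\eta^k)$. Since $\Gamma$ is bounded,

$$\|w^k-w\|\to0\ \text{ and }\ \langle\eta^k,w^k\rangle>0\quad\Longrightarrow\quad\langle\eta,w\rangle\ge0. \tag{5}$$

Taking $w^k=g(x^k)$ shows that $\eta$ is active. Next take $w^k=r_k\Delta g(t_k)/t_k\to w\in-\operatorname{int}L$ from Lemma 4.1. We have $\langle\eta^k,w^k\rangle>0$ because $\langle\eta^k,g(x^0)\rangle\le0$, so (5) gives $\langle\eta,w\rangle\ge0$. But $\eta$ is nonzero and nonpositive on $-L$, hence negative on $-\operatorname{int}L$, a contradiction. □

**Remark 4.3** In [4, Example 5.1] it is claimed that a weak\* compact base is not enough. There $Z$ is a sequence space with the supremum norm, $K$ is its nonnegative cone, and $g(t)=-w^0+te$, where $w^0$ is a positive null sequence and $e=(1,1,\dots)$. The example identifies $Z^*$ with $\ell^1$ through the coordinate pairing. This omits the limit functional (or a Banach limit, if $Z$ consists of all bounded sequences). That functional is active and equals $1$ at $e$. Hence $e\notin-L$, and the example does not conflict with Theorem 4.2.

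## 5 Sufficient conditions and global w-minimizers

The following notions from [4] extend those of Diewert [3] to vector functions.

**Definition 5.1** A function $\phi:X_0\to T$ is *$W$-pseudoconvex at $x^0$* if $\phi^{[1]}_-(x^0,x-x^0)$ meets $N(W)$ whenever $x\ne x^0$ and $\phi(x)-\phi(x^0)\in-\operatorname{int}W$. It is *strictly $W$-pseudoconvex at $x^0$* if this holds with $-W$ in place of $-\operatorname{int}W$.

For completeness we prove [4, Theorem 6.1]. The argument is Ginchev's, put in direct form, and it does not require the local convexity of $Z$ assumed there. We exclude $C=Y$, for which no w-minimizer exists.

**Theorem 5.1** *Let $C\ne Y$ and let $x^0$ be feasible. Assume that $g$ is strictly $L$-pseudoconvex at $x^0$ and that (4) holds for all $u\in X_0(x^0)$. If $f$ is $C$-pseudoconvex (strictly $C$-pseudoconvex) at $x^0$, then $x^0$ is a global (strict global) w-minimizer of (1).*

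*Proof* Let $x\ne x^0$ be feasible and put $u=x-x^0$. Every active $\eta$ satisfies $\langle\eta,g(x)-g(x^0)\rangle\le0$, which means that $g(x)-g(x^0)\in-L$. So $g^{[1]}_-(x^0,u)$ meets $N(L)$, and by (4) the set $f^{[1]}_-(x^0,u)$ misses $N(C)$. Therefore $f(x)-f(x^0)\notin-\operatorname{int}C$, and in the strict case $f(x)-f(x^0)\notin-C$. For $x=x^0$, note that $0\notin-\operatorname{int}C$. □

Consequently, when the assumptions of Theorems 4.1 and 5.1 on the spaces, cones and functions hold together, a feasible $x^0$ is a global w-minimizer if and only if (4) holds in every direction $u\in X_0(x^0)$.

## 6 The positive orthant as constraint cone

Let $Z=\mathbb R^p$, $K=\mathbb R^p_+$ and $g=(g_1,\dots,g_p)$. For a real function $\phi$ write $\phi'_-(x^0,u)=\liminf_{t\to0^+}\Delta\phi(t)/t$. Our argument gives directly the conditions of [4, Theorems 7.1 and 8.1] for individually quasiconvex constraints.

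**Theorem 6.1** *Let $x^0$ be a radial w-minimizer of (1). Assume that $g_j$ is $\mathbb R_+$-quasiconvex at $x^0$ when $g_j(x^0)=0$, and radially continuous at $x^0$ when $g_j(x^0)<0$. Then, for each $u\in X_0(x^0)$, either $f^{[1]}_-(x^0,u)$ misses $N(C)$, or $(g_j)'_-(x^0,u)\ge0$ for some $j$ with $g_j(x^0)=0$.*

*Proof* If $f^{[1]}_-(x^0,u)$ meets $N(C)$, then by (3) and minimality one function $g_j$ is positive at $x^0+tu$ for arbitrarily small $t$. The continuity hypothesis forces $g_j(x^0)=0$. Quasiconvexity then gives $\Delta g_j(t)>0$ for all $t$. □

The two cited theorems also allow the active constraints to be only jointly quasiconvex at $x^0$, which amounts to the $L$-quasiconvexity of $g$ at $x^0$. That variant is false, although (4) remains valid by Theorem 4.1.

**Example 6.1** With $X_0$, $C$, $x^0$ and $\sigma$ as in Example 4.1, let $f(x)=-x$ and $g_{1,2}(x)=x\big(\tfrac12\pm\sigma(x)\big)$. Both constraints are active, so $L=\mathbb R^2_+$. Since $g_1(x)+g_2(x)=x$, the only feasible point is $x^0$. Thus $x^0$ is a minimizer, and $g$ is vacuously $L$-quasiconvex at $x^0$. Yet for $u=1$ the lower Dini derivatives of $f$, $g_1$, $g_2$ are $-1$, $-\tfrac12$, $-\tfrac12$.

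## References

1. Bertsekas, D.P., Ozdaglar, A.E., Tseng, P.: Enhanced Fritz John conditions for convex programming. SIAM J. Optim. **16**, 766–797 (2006)
2. Crespi, G.P., Ginchev, I., Rocca, M.: A note on Minty type vector variational inequalities. RAIRO Oper. Res. **39**(4), 253–273 (2006)
3. Diewert, W.E.: Alternative characterizations of six kinds of quasiconcavity in the nondifferentiable case with applications to nonsmooth programming. In: Schaible, S., Ziemba, W.T. (eds.) Generalized Concavity in Optimization and Economics, pp. 51–95. Academic Press, New York (1981)
4. Ginchev, I.: Vector optimization problems with quasiconvex constraints. J. Glob. Optim. **44**, 111–130 (2009)
5. Ginchev, I., Guerraggio, A., Rocca, M.: First-order conditions for $C^{0,1}$ constrained vector optimization. In: Giannessi, F., Maugeri, A. (eds.) Variational Analysis and Applications, pp. 427–450. Springer, New York (2005)
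6. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Rev. **35**, 380–429 (1993)
7. Jiménez, B., Novo, V.: First order optimality conditions in vector optimization involving stable functions. Optimization **57**, 449–471 (2008)
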